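# The guaranteed efficient frontier for the mean–variance model with a drawdown constraint

Claude

*Autonomous unpublished manuscript*

**Keywords:** Efficient frontier; Drawdown constraint; Primitive securities; Complete market; Skorokhod embedding

## Abstract

This paper studies an investor whose discounted wealth must stay above a fixed fraction of its running maximum. We assume that: (1) the market is complete and free of arbitrage; (2) the prices and probabilities of the terminal states are given; (3) information may arrive in any way. First, we find the largest possible price of protecting a claim against drawdowns, under a moment condition. Then we determine, for arbitrary state prices, the exact mean–variance frontier that is guaranteed in all such markets. It is computed from one integral equation, which also yields a least favourable market. The same method gives the guaranteed expected utility for smooth strictly concave utilities, under an integrability condition. We also identify the best possible frontier, with and without jumps. Finally, an example shows that state prices with a higher Sharpe ratio can guarantee a lower expected return.

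## 1. Introduction

The mean–variance model of Markowitz [1] is often used together with a limit on losses. Alexander and Baptista [2] bound the worst return of a one-period portfolio and call this a drawdown constraint. Yao et al. [3] describe the resulting efficient frontier in a complete market with finitely many states. There the frontier is determined by the prices of the primitive securities and the probabilities of the states. The same data suffice in dynamic complete markets with no constraint or with a fixed floor; see Dybvig [4] and Bielecki et al. [5].

In practice a drawdown is measured from the highest value that the portfolio has reached. A payoff may then be admissible when bad news comes early and inadmissible when it comes late. State prices no longer determine the frontier, and one would like to know what they still guarantee.

Earlier work on this constraint mostly fixes the market dynamics. Grossman and Zhou [6], Cvitanić and Karatzas [7] and Cherny and Obłój [8] maximize long-run growth rates, and Carraro et al. [9] study the underlying transformation of wealth processes. For a finite horizon, Elie [10] uses viscosity solutions, Kardaras et al. [11] prove that a unique log-optimal portfolio exists, and Agarwal and Sircar [12] derive approximations. Hsieh [13] obtains a Bellman recursion in discrete time. None of these results gives the range of frontiers compatible with given state prices.

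The closest work in method concerns Skorokhod embeddings. Among continuous martingales with a given terminal law, the construction of Azéma and Yor [14] has the largest maximum and that of Perkins [15] has the smallest. Hobson [16] applies such results to model-free pricing, and Hobson and Klimmek [17] extend them to joint functions of the terminal value and the maximum. Acciaio et al. [18] study embeddings subject to path restrictions, including drawdown restrictions. In these problems the terminal law of the martingale is prescribed. In ours the investor chooses the martingale after the market has been chosen, so we must minimize over filtrations the value of a constrained control problem. To our knowledge this problem has not been solved before.

We borrow three ideas: the two-sided pairing of states in [15], the random stopping level of Hobson and Pedersen [19], and the use of pathwise inequalities as in [16,17]. The contributions are the following.

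1. We give a closed formula for the largest price of drawdown protection of a claim with enough moments (Theorem 1).
2. Under an integrability condition, we construct a least favourable market for a smooth strictly concave utility. We also find one claim whose protected version secures the least favourable value of utility net of cost in every market (Theorem 2).
3. We obtain the exact guaranteed mean–variance frontier for arbitrary state prices (Theorem 3).
4. We show that the frontier of [3] is the opposite extreme, and we identify the best frontier without jumps (Theorem 4).

Theorems 2 and 3 are the main results.

## 2. Notation, concepts and the model

Fix a horizon $T$, an initial wealth $x>0$ and a fraction $\alpha\in(0,1)$. Put $p=1/(1-\alpha)$, so that $p-1=\alpha p$. All amounts are expressed in units of the risk-free security.

The state prices are described by the law of a random variable $S>0$ with mean one. If state $j$ has probability $\pi_j$ and its primitive security costs $\psi_j$, this law gives weight $\psi_j$ to the value $\pi_j/\psi_j$. We allow any law. Let $q$ be its right-continuous quantile function on $[0,1)$, and put $q=+\infty$ on $[1,\infty)$.

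**Definition 1.** A *market* $\mathbb F$ is a filtered probability space $(\Omega,(\mathcal F_t)_{t\le T},\mathbb Q)$ satisfying the usual conditions, with $\mathcal F_0$ trivial, together with an $\mathcal F_T$-measurable variable $S$ of the prescribed law. It is *continuous* if all its martingales are continuous, and *Brownian* if its filtration is generated by a Brownian motion.

Here $\mathbb Q$ is the pricing measure and $d\mathbb P=S\,d\mathbb Q$ is the physical measure. We write $E$ and $E_P$ for the two expectations. The market is complete: an integrable payoff $X$ costs $EX$, and its value process is the càdlàg martingale $X_t=E[X|\mathcal F_t]$. Finite event trees and markets with jumps are included.

Write $X_t^*=\sup_{s\le t}X_s$ and $X^*=X_T^*$. By conditioning, the drawdown constraint $X_t\ge\alpha X_t^*$ holds for all $t$ exactly when it holds at $T$. The admissible payoffs therefore form the set
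$$\mathcal K_{\mathbb F}=\{X\in L^1_+(\mathbb Q):X\ge\alpha X^*\}.$$
This is a convex cone. It contains the nonnegative constants and is stable under $X\mapsto X\wedge c$ for $c>0$. By the conditional Fatou lemma, it contains the almost sure limits of its $L^1$-bounded sequences.

For $\mu\ge x$, the efficient frontier of $\mathbb F$ and the *guaranteed frontier* are
$$v_{\mathbb F}(\mu)=\inf\{\operatorname{Var}_P X:X\in\mathcal K_{\mathbb F},\ EX\le x,\ E_PX\ge\mu\},\qquad \bar v(\mu)=\sup_{\mathbb F}v_{\mathbb F}(\mu),$$
with $\inf\emptyset=\infty$. Unspent wealth can be held in the risk-free security, so requiring $EX=x$ gives the same frontier.

For a utility $U$ and a multiplier $y>0$, define
$$J_{\mathbb F}(y)=\sup_{X\in\mathcal K_{\mathbb F}}E[SU(X)-yX],\qquad J_*(y)=\inf_{\mathbb F}J_{\mathbb F}(y).$$
The following lemma is a standard duality of the Hansen–Jagannathan type [20].

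**Lemma 1.** *Let $U(z)=z-z^2/2$. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$,*
$$v_{\mathbb F}(\mu)+\mu^2=\sup_{y>0}\frac{((\mu-yx)^+)^2}{2J_{\mathbb F}(y)}.\tag{1}$$
*The infimum defining $v_{\mathbb F}(\mu)$ is attained when it is finite.*

**Proof.** For $(\mu,x)\in\mathbb R^2$, let $w(\mu,x)$ be the infimum of $E_PX^2$ under the same constraints. Scaling a payoff down to mean $\mu$ shows that $w=v_{\mathbb F}+\mu^2$ when $\mu\ge x>0$.

A bounded sequence in $L^2(\mathbb P)$ has forward convex combinations converging in norm and almost surely. With Fatou's lemma, this shows that the convex function $w$ is lower semicontinuous and is attained where finite. Hence $w$ equals its biconjugate:
$$w(\mu,x)=\sup_{\lambda,\kappa\ge0}\Big\{2\lambda\mu-2\kappa x-\sup_{X\in\mathcal K_{\mathbb F}}E[S(2\lambda X-X^2)-2\kappa X]\Big\}.$$
The terms with $\lambda=0$ are nonpositive and can be dropped. For $\kappa=\lambda y$ the inner supremum is $2\lambda^2J_{\mathbb F}(y)$. Maximizing over $\lambda$ gives (1). The value $y=0$ can be omitted because $J_{\mathbb F}$ is nonincreasing. □

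We use two classical facts; see [21, Chapters II and VI].

The first is Doob's inequality $E[(X-n)1_{\{X^*>n\}}]\ge0$. It is an equality if $X_t$ is continuous and $n\ge EX$. Let $N\ge0$ be continuous and nondecreasing with $N(m)\le C(1+m^{p-1})$, and put
$$D_N(z,m)=\int_0^m(z-n)\,dN(n).$$
For $X\in L^p_+$, Fubini's theorem gives
$$E\,D_N(X,X^*)\ge0,\tag{2}$$
with equality if $X_t$ is continuous and $N$ is constant on $[0,EX]$.

The second is the Azéma–Yor formula. If $V$ is a continuous local martingale and $F$ is a primitive of a locally bounded Borel function $f$, then
$$F(V_t^*)-f(V_t^*)(V_t^*-V_t)=F(V_0)+\int_0^tf(V_s^*)\,dV_s.\tag{3}$$

## 3. The largest price of drawdown protection

Let $\xi\in L^r_+$ with $r>p$. By Doob's $L^r$ inequality, the map $X\mapsto\xi\vee\alpha X^*$ is a contraction of $L^r_+$ with constant $\alpha r/(r-1)<1$. We call its fixed point the *protected claim* $\Pi\xi$:
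$$\Pi\xi=\xi\vee\alpha(\Pi\xi)^*.$$
The map is monotone. Iterating from $\xi$ therefore shows that $\Pi\xi$ is the smallest admissible payoff above $\xi$.

For $b>0$ define
$$\chi_b(z)=\begin{cases}z\vee\alpha b,&0\le z\le b,\\ \alpha b+(1-\alpha)b\,(z/b)^p,&z>b.\end{cases}$$
For a nondecreasing function $k\in L^r_+(0,1)$, put
$$u(m)=\int_0^1\big((k(\rho)/m)^p-1\big)^+d\rho,\qquad m>0.\tag{4}$$
This function is continuous, decreases strictly while it is positive, and tends to zero. We consider two conditions on $b>0$:
$$u(b)\le1\quad\text{and}\quad k\le\alpha b\ \text{ on }(0,u(b)),\tag{5}$$
$$k\ge\alpha b\ \text{ on }(u(b),1).\tag{6}$$

**Lemma 2.** *Assume (5). There is a Brownian market with a uniform variable $\rho$ such that $S=q(\rho)$, and with a martingale $V\ge0$ starting at $1$, which has the following properties. Put $M_t=b(V_t^*)^{1-\alpha}$.*

*(a) $M_T\in L^r$. On $\{\rho>u(b)\}$ we have $V_T=V_T^*$ and $M_T=b\vee k(\rho)$. On $\{\rho<u(b)\}$ we have $V_T=0$, $M_T>b$ and $u(M_T)=\rho$.*

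*(b) The payoff*
$$\hat X=k(\rho)1_{\{\rho>u(b)\}}+\alpha M_T1_{\{\rho<u(b)\}}$$
*is a function of $\rho$, and $E\hat X\le b$.*

*(c) If (6) also holds, then $\hat X=\Pi(k(\rho))$, $\hat X^*\vee b=M_T$ and $E\hat X=E\chi_b(k(\rho))$. Moreover, $M_t$ increases only when $\hat X_t=\hat X_t^*$, and $\hat X_t^*$ increases only when $V_t=V_t^*$.*

**Proof.** Put $\theta=1\vee(k/b)^p$. By (4) and (5), $\theta$ is a probability density on $(u(b),1)$. Let $B$ be a Brownian motion, and let $\rho_0$ be a function of $B_{T/2}$ with this density.

Set $V_t=1$ for $t\le T/2$. Afterwards let $V_t=1+\int_{T/2}^t(T-s)^{-1/2}dB_s$, stopped on reaching $0$ or $\theta(\rho_0)$. This happens before $T$. Define $\rho=\rho_0$ if $V_T>0$, and $\rho=u(M_T)$ if $V_T=0$.

Given $\rho_0$, the event $\{V_T>0\}$ has probability $1/\theta(\rho_0)$. So on this event $\rho$ has density one on $(u(b),1)$. For $m\ge b$,
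$$\mathbb Q(V_T=0,\ M_T>m)=\int_{u(b)}^1\Big((b/m)^p-\frac1\theta\Big)^+\theta\,d\rho=u(m).$$
Hence on $\{V_T=0\}$ the variable $\rho$ has density one on $(0,u(b))$. Thus $\rho$ is uniform, and we set $S=q(\rho)$. Since $EV_T^{r/p}\le\int_0^1\theta^{r/p}d\rho<\infty$, Doob's inequality gives $M_T\in L^r$. This proves (a).

On $\{k(\rho_0)>b\}$, formula (3) and domination by $M_T$ give
$$\hat X_t=M_t\big(\alpha+(1-\alpha)V_t/V_t^*\big),\qquad t\ge T/2.\tag{7}$$
On the complement, $\hat X_t=k(\rho_0)$ for $t\ge T/2$. Therefore $\hat X_{T/2}=k(\rho_0)\wedge b$, and $\hat X_t\le b$ up to time $T/2$. Together with (a), this proves (b).

Under (6), this description of the paths shows that $\hat X=k(\rho)\vee\alpha\hat X^*$. It also gives the statements about the running maxima in (c). Finally, $\chi_b(k)=\alpha b$ on $(0,u(b))$, and $\chi_b(k)=(k\wedge b)\theta-\alpha b(\theta-1)$ on $(u(b),1)$. Since $\int_0^1(\theta-1)\,d\rho=u(b)$, we obtain
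$$\int_0^1\chi_b(k)\,d\rho=\int_{u(b)}^1(k\wedge b)\,\theta\,d\rho=E\hat X.\qquad\square$$

The process (7) is the wealth process of [6,7], stopped at a random profit target.

**Theorem 1.** *Let $\xi\in L^r_+$ be nonzero, with $r>p$. In every market,*
$$E\,\Pi\xi\le\min_{b>0}E\chi_b(\xi).$$
*Equality holds for a claim with the same law in some Brownian market.*

**Proof.** Fix $b$, and take $N(m)=1\vee(m/b)^{p-1}$. Let $m\ge\xi$ and $z=\xi\vee\alpha m$.

If $m\le b$, then $z+D_N(z,m)=z\le\chi_b(\xi)$. If $m\ge b$, integration gives
$$z+D_N(z,m)=\alpha b+(m/b)^{p-1}(\xi-\alpha m)^+.$$
The right side is nonincreasing for $m\ge\xi$, because $p-1=\alpha p$. At $m=\xi\vee b$ it equals $\chi_b(\xi)$. Applying (2) to $X=\Pi\xi$ now gives $E\,\Pi\xi\le E\chi_b(\xi)$.

Let $k$ be the quantile function of $\xi$. As $u$ decreases continuously from $\infty$ to $0$, some $b>0$ satisfies
$$\mathbb Q(\xi<\alpha b)\le u(b)\le\mathbb Q(\xi\le\alpha b).$$
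Then (5) and (6) hold, and Lemma 2(c) gives equality. □

**Corollary 1.** *Let $f\ge0$ be bounded and nondecreasing. The payoff $f(S)$ is admissible in every market if and only if $\operatorname{ess\,inf}f(S)\ge\alpha\operatorname{ess\,sup}f(S)$.*

**Proof.** Sufficiency is clear. For necessity, assume that $f(S)$ is nonzero and use the market just constructed, with $k=f\circ q$. On $\{\rho<u(b)\}$ we have $\hat X>\alpha b\ge f(S)$. Admissibility therefore forces $u(b)=0$, and then $\alpha b\le k\le b$. □

## 4. The least favourable market

Let $U$ be strictly concave and continuously differentiable on $(0,\infty)$, with $U'(0+)>0\ge U'(\infty)$. Put $U(0)=U(0+)\in[-\infty,\infty)$. Let $c=\sup\{z:U'(z)>0\}$, and let $I=[0,c]$, or $I=[0,\infty)$ if $c=\infty$.

Fix $y>0$, and let $\xi_0(s)$ maximize $sU(z)-yz$ over $z\ge0$. This is the demand without a drawdown constraint. Throughout this section we make the following assumption.

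**Assumption A.** $\xi_0(S)\in L^r$ for some $r>p$, and $SU(\xi_0(S))-y\xi_0(S)$ is integrable.

It holds for $U(z)=z-z^2/2$ with every law of $S$. It also holds for every $U$ when there are finitely many states, and for power and logarithmic utility when $S$ is lognormal.

### 4.1. The integral equation

We replace the constant marginal cost $y$ by a continuous nondecreasing function $Y:I\to[y,\infty)$. For such a function define
$$\xi_Y(s)=\arg\max_{z\in I}\Big\{sU(z)-\int_0^zY(n)\,dn\Big\}\le\xi_0(s).$$
Let $u_Y$ be given by (4) with $k=\xi_Y\circ q$, and put
$$\gamma_Y(m)=q(u_Y(m))\,U'(\alpha m)\in[0,\infty],\qquad m\in I\setminus\{0\}.$$
The function $\xi_Y$ is nondecreasing and $\gamma_Y$ is nonincreasing. For $\varepsilon\in(0,c)$, consider the equation
$$Y(m)=y+\frac{\alpha}{1-\alpha}\int_\varepsilon^{m\vee\varepsilon}\big(Y(n)-\gamma_Y(n)\big)^+\frac{dn}{n},\qquad m\in I.\tag{8}$$
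For a solution $Y$, put
$$b_0=\sup\{m:\gamma_Y(m)\ge y\},\qquad b=b_0\vee\varepsilon,$$
with $\sup\emptyset=0$. These numbers are finite, since $\gamma_Y(m)\to0$ as $m\to\infty$ when $c=\infty$. We call the solution *exact* if $b_0\ge\varepsilon$. In that case the cut-off at $\varepsilon$ has no effect.

**Lemma 3.** *Successive substitution in (8), starting from $Y_0\equiv y$, increases to a solution $Y^\varepsilon$. Every solution satisfies $Y=y$ on $[0,b]$ and*
$$(1-\alpha)\,mY'(m)=\alpha\big(Y(m)-\gamma_Y(m)\big),\qquad Y(m)\le y(m/b)^{p-1}\tag{9}$$
*for almost every $m>b$. The pair $k=\xi_Y\circ q$, $b$ satisfies (5). It satisfies (6) if the solution is exact.*

**Proof.** Raising $Y$ lowers $\xi_Y$, $u_Y$ and $\gamma_Y$. So the right side of (8) is monotone in $Y$, and the iterates $Y_j$ increase. By induction, $Y_j(m)\le y(1\vee m/\varepsilon)^{p-1}$. They are thus locally Lipschitz uniformly in $j$, and converge locally uniformly to some $Y$.

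Uniqueness of the maximizer gives $\xi_{Y_j}\downarrow\xi_Y$. Dominated convergence gives $u_{Y_j}\downarrow u_Y$, and right-continuity of $q$ gives $\gamma_{Y_j}\downarrow\gamma_Y$. Hence $Y$ solves (8).

Now take any solution and drop the subscripts. We have $\gamma\ge y$ below $b_0$ and $\gamma<y\le Y$ above $b$. Equation (8) and Gronwall's inequality then give $Y=y$ on $[0,b]$, and also (9).

Condition (5) is trivial if $u(b)=0$. Otherwise $b<c$. For $n>b$ we have $\gamma(n)<\infty$, so $u(n)<1$, and hence $u(b)\le1$. Let $\rho<u(b)$. For $n>b$ close to $b$ we have $\rho<u(n)$, so
$$q(\rho)U'(\alpha n)\le\gamma(n)<y.$$
Thus $k(\rho)\le\alpha n$, and letting $n\downarrow b$ proves (5).

Suppose the solution is exact, and let $\rho>u(b)$. For $n<b$ close to $b$,
$$q(\rho)U'(\alpha n)\ge\gamma(n)\ge y=Y(\alpha n).$$
Thus $k(\rho)\ge\alpha n$, and letting $n\uparrow b$ proves (6). □

### 4.2. The saddle point

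**Theorem 2.** *Suppose that Assumption A holds.*

*(i) Let $Y$ be an exact solution of (8). Write $\xi=\xi_Y$ and $u=u_Y$. Let $\hat{\mathbb F}$ and $\hat X$ be given by Lemma 2 for $k=\xi\circ q$. Then $\hat X$ is the unique optimal payoff in $\hat{\mathbb F}$, and*
$$J_*(y)=J_{\hat{\mathbb F}}(y)=\int_{u(b)}^1\big[q\,U(k)-yk\big]d\rho+\int_{(b,c)}\big[q(u(m))U(\alpha m)-\alpha ym\big]\,(-du(m)).\tag{10}$$
*In every market, the payoff $X=\Pi(\xi(S))$ satisfies*
$$E[SU(X)-yX]\ge J_*(y),\qquad EX\le E\hat X.$$

*(ii) If $J_*(y)>U(0)$, and in particular if $U'(0+)>y$, then $Y^\varepsilon$ is exact for all small $\varepsilon$. If there is no exact solution, then $J_*(y)=U(0)$.*

**Proof.** *Step 1: a lower bound in every market.* Let $Y$ be exact. For $m\in I$ with $m\ge\xi(s)$, put $z=\xi(s)\vee\alpha m$ and
$$\Psi(s,m)=sU(z)-yz-D_Y(z,m),\qquad\psi(s)=\inf_m\Psi(s,m).$$
Where $z=\xi(s)$, we have $\partial_m\Psi=(m-\xi(s))Y'(m)\ge0$. Where $z=\alpha m$ and $m>b$, equation (9) gives, almost everywhere,
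$$\partial_m\Psi=\alpha sU'(\alpha m)-\alpha Y(m)+(1-\alpha)mY'(m)=\alpha U'(\alpha m)\big[s-q(u(m))\big].\tag{11}$$
Let $s=q(\rho)$. There are two cases.

- Suppose $\rho>u(b)$. Then $\xi(s)\ge\alpha b$ by (6), so $\alpha m>\xi(s)$ implies $m>b$. For such $m$ we have $u(m)<\rho$, and (11) is nonnegative. Hence $\Psi(s,\cdot)$ is minimal at $m=\xi(s)$. If $\xi(s)\le b$, it is constant on $[\xi(s),b]$.
- Suppose $\rho<u(b)$. Then $\xi(s)\le\alpha b$ by (5). For $m\le b$ we have $\Psi=sU(z)-yz$, which is nonincreasing in $m$ because $\xi(s)$ maximizes $sU(z)-yz$. For $m>b$, expression (11) is nonpositive until $u(m)=\rho$ and nonnegative afterwards. Hence the minimum is attained where $u(m)=\rho$.

By Lemma 2, $\hat X^*$ is a minimizer in both cases. So $\Psi(S,\hat X^*)=\psi(S)$ in $\hat{\mathbb F}$. Moreover (2) is an equality for $\hat X$ and $N=Y$, since $E\hat X\le b$. Therefore
$$E[SU(\hat X)-y\hat X]=E\psi(S).$$
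This number is the right side of (10). It is finite by Assumption A and the bounds $\alpha b\le\hat X\le c$.

In an arbitrary market let $X=\Pi(\xi(S))$. Then $X\in L^r$, $X^*\in I$ and $X^*\ge\xi(S)$. By (2),
$$J_{\mathbb F}(y)\ge E[SU(X)-yX]\ge E\Psi(S,X^*)\ge E\psi(S).\tag{12}$$
The last term depends only on the law of $S$. Also, $EX\le E\chi_b(\xi(S))=E\hat X$ by Theorem 1 and Lemma 2(c).

*Step 2: an upper bound in the constructed market.* Let $Y$ be any solution of (8), exact or not, and work in the market of Lemma 2. Put $\gamma=\gamma_Y$ and
$$A_t=Y(M_t),\qquad\Delta_t=\alpha\big(A_t-\gamma(M_t)\big)^+\big(1-V_t/V_t^*\big),\qquad H=A_T-\Delta_T/\alpha.$$
Then $0\le\Delta\le\alpha A$ and $H\ge0$. Apply (3) with $F(v)=Y(bv^{1-\alpha})$. It shows that $W=A-\Delta$ is a continuous local martingale.

For an admissible $X$, put $\Gamma_t=A_tX_t-\Delta_tX_t^*$. The drawdown constraint gives $\Gamma\ge0$ and $\Gamma_T\ge HX$. All these processes are continuous, and integration by parts yields
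$$d\Gamma_t=A_t\,dX_t+X_t^*\,dW_t-(X_t^*-X_t)\,dA_t-\Delta_t\,dX_t^*.\tag{13}$$
So $\Gamma$ is a nonnegative local supermartingale with $\Gamma_0=yEX$. Consequently
$$E[HX]\le yEX.\tag{14}$$

On $\{\rho>u(b)\}$ we have $H=Y(b\vee\xi(S))=Y(\xi(S))$ and $\hat X=\xi(S)$. On $\{\rho<u(b)\}$ we have $H=\gamma(M_T)=SU'(\hat X)$. In both cases $\hat X$ maximizes $SU(z)-Hz$ over $z\ge0$. The variable $H\hat X\le M_TY(M_T)$ is integrable by (9). Together with (14), this gives
$$J_{\hat{\mathbb F}}(y)\le E[SU(\hat X)-H\hat X].\tag{15}$$

*Step 3: the bounds meet.* Let $Y$ be exact and take $X=\hat X$ in (13). The last two terms vanish by Lemma 2(c). Since $0\le\Gamma_t\le M_TY(M_T)$, the process $\Gamma$ is a martingale. Also $\hat X=\alpha\hat X^*$ wherever $\Delta_T>0$, so $\Gamma_T=H\hat X$.

Hence $E[H\hat X]=yE\hat X$, and (15) becomes $J_{\hat{\mathbb F}}(y)\le E\psi(S)$. With (12) this proves (i). Uniqueness follows from strict concavity.

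*Step 4: proof of (ii).* Suppose that $Y^\varepsilon$ is not exact along a sequence $\varepsilon\downarrow0$. Then $b=\varepsilon$, and by Lemma 2(b) we can write $\hat X=\zeta_\varepsilon(\rho)$ with $\int_0^1\zeta_\varepsilon\,d\rho\le\varepsilon$. From (15) and $H\ge0$,
$$J_*(y)\le\int_0^1\big[q\,U(\zeta_\varepsilon)-y\zeta_\varepsilon\big]d\rho+y\varepsilon.$$
Along a subsequence, $\zeta_\varepsilon\to0$ almost everywhere. Assumption A provides an integrable upper bound for the integrand, so Fatou's lemma gives $J_*(y)\le U(0)$.

The zero payoff gives $J_*(y)\ge U(0)$ in all cases. If $U'(0+)>y$, a small constant payoff makes this inequality strict. □

**Corollary 2.** *If Assumption A holds for all $y>0$, then*
$$\inf_{\mathbb F}\ \sup\{E_PU(X):X\in\mathcal K_{\mathbb F},\ EX\le x\}=\inf_{y>0}\{J_*(y)+xy\}.$$

**Proof.** In each market the supremum is a finite, concave and nondecreasing function of $x>0$. It therefore equals $\inf_{y>0}\{J_{\mathbb F}(y)+xy\}$. Now interchange the two infima. □

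The least favourable market has a simple interpretation. The middle states are announced first. A good state is confirmed only when wealth stands at its maximum. The bad states are announced in reverse order: by the relation $u(M_T)=\rho$, worse states follow higher peaks. The constraint thus forces the investor to hold more wealth in those bad states where wealth is more expensive.

## 5. Characterization of the extreme frontiers

In this section $U(z)=z-z^2/2$ and the law of $S$ is arbitrary. By Theorem 2, $J_*(y)$ is given by (10) when (8) has an exact solution, and is zero otherwise. Put
$$y_*=\sup\{y>0:J_*(y)>0\}\in[1,\infty].$$

**Theorem 3.** *For every $\mu\ge x$, the guaranteed frontier is*
$$\bar v(\mu)=\sup_{y>0}\frac{((\mu-yx)^+)^2}{2J_*(y)}-\mu^2.\tag{16}$$
*It has the following properties.*

*(a) The function $\sqrt{\bar v}$ is convex and nondecreasing. It is finite and continuous on $[x,y_*x)$, and infinite for $\mu>y_*x$.*

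*(b) For $x<\mu<y_*x$, the supremum in (16) is attained at some $y$ for which (8) has an exact solution. The corresponding Brownian market satisfies $v_{\hat{\mathbb F}}(\mu)=\bar v(\mu)$, and its efficient payoff is a multiple of $\hat X$.*

*(c) If $S$ takes finitely many values, then $\bar v(\mu)$ is also the supremum of $v_{\mathbb F}(\mu)$ over finite event trees.*

**Proof.** Take the supremum over markets in (1) and interchange the two suprema. This gives (16).

Each $\sqrt{v_{\mathbb F}}$ is convex and nondecreasing and vanishes at $x$. The same is then true of $\sqrt{\bar v}$. Replacing $X$ by $X\wedge1$ does not lower the objective defining $J_{\mathbb F}$. Hence $J_*$ is nonincreasing and Lipschitz with constant one, and $J_*(0+)=1/2$.

If $\mu<y_*x$, the ratio in (16) is therefore continuous on $[0,\mu/x]$ and has a finite maximum. If $\mu>y_*x$, the ratio is infinite for $y_*<y<\mu/x$. This proves (a).

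Let $x<\mu<y_*x$. No constant payoff is feasible, so $\bar v(\mu)>0$ by the attainment in Lemma 1. The ratio equals $\mu^2$ at $y=0$, so its maximum is attained at some $y\in(0,\mu/x)$. There $J_*(y)>0$, and Theorem 2 provides a market with $J_{\hat{\mathbb F}}(y)=J_*(y)$. By (1), $v_{\hat{\mathbb F}}(\mu)=\bar v(\mu)$.

Let $X$ be efficient in this market. Its mean is $\mu$, since otherwise it could be scaled down. With $\lambda=(\mu-yx)/E_PX^2$,
$$E[SU(\lambda X)-y\lambda X]\ge\frac{(\mu-yx)^2}{2E_PX^2}=J_*(y).$$
Hence $\lambda X=\hat X$, which proves (b).

For (c), the proof of Theorem 2 shows that $J_*(y)$ is the infimum of $J_{\mathbb F}(y)$ over Brownian markets. Fix such a market. Choose finite filtrations $\mathbb F^n$ on the dyadic time grids such that $S$ is $\mathcal F^n_T$-measurable and $\mathcal F_t^n\uparrow\mathcal F_t$ for each dyadic $t$, up to null sets.

Let $X^n\in[0,1]$ attain $J_{\mathbb F^n}(y)$, and pass to a subsequence converging weakly in $L^2$ to $X$. For bounded $\varphi\ge0$,
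$$E[\varphi X^n]\ge\alpha E\big[E[\varphi|\mathcal F_t^n]\,X^n\big].$$
Martingale convergence gives $X\ge\alpha E[X|\mathcal F_t]$ for dyadic $t$, so $X\in\mathcal K_{\mathbb F}$. The objective is concave and continuous on $L^2$, hence weakly upper semicontinuous. Thus $\inf_nJ_{\mathbb F^n}(y)\le J_{\mathbb F}(y)$. The infimum over finite trees is therefore $J_*(y)$ for every $y$, and (c) follows from (1). □

We now turn to the favourable extreme. Let $v_0$ be the frontier of the one-period market, in which nothing is learned before $T$. Its constraint is $X\ge\alpha EX$. With finitely many states, this is the model of [3].

Let $\mathcal C$ be the cone of nonincreasing functions $\zeta\in L^1_+(0,1)$ satisfying
$$\zeta(t)\ge\alpha\bar\zeta(t)\ \text{ a.e.},\qquad\text{where }\ \bar\zeta(t)=\frac1t\int_0^t\zeta(s)\,ds.$$
This is a bound on the barycentre function of [14]. A feasibility criterion of the same type appears in [18]. Define $v_1$ by the deterministic quadratic programme
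$$v_1(\mu)+\mu^2=\inf\Big\{\int_0^1q(1-t)\zeta^2dt:\ \zeta\in\mathcal C,\ \int_0^1\zeta\,dt\le x,\ \int_0^1q(1-t)\zeta\,dt\ge\mu\Big\}.$$

**Theorem 4.** *Every market satisfies $v_0\le v_{\mathbb F}\le\bar v$. Every continuous market satisfies $v_1\le v_{\mathbb F}\le\bar v$. There is one Brownian market whose frontier is $v_1$ for all $\alpha$, $x$ and $\mu$.*

**Proof.** If $X$ is admissible, then $E[X|S]\ge\alpha EX$. The payoff $E[X|S]$ has the same price and the same $\mathbb P$-mean as $X$, and its variance is no larger. Hence $v_0\le v_{\mathbb F}$.

Let the market be continuous, and let $\zeta$ be the decreasing rearrangement of an admissible $X$ under $\mathbb Q$. Fix $t\in(0,1)$ and put $n=\zeta(t)/\alpha\ge EX$. Choose $\varphi$ with $E\varphi=t$ and $1_{\{X>\zeta(t)\}}\le\varphi\le1_{\{X\ge\zeta(t)\}}$. On $\{X^*>n\}$ we have $\varphi=1$, and elsewhere $X\le n$. Thus
$$t(\bar\zeta(t)-n)=E[(X-n)\varphi]\le E[(X-n)1_{\{X^*>n\}}]=0.$$
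So $\zeta\in\mathcal C$. In computing $J_{\mathbb F}$ we may assume $X\le1$, and $U$ is increasing on $[0,1]$. The Hardy–Littlewood rearrangement inequality then gives
$$J_{\mathbb F}(y)\le\sup_{\zeta\in\mathcal C}\int_0^1\big[q(1-t)U(\zeta)-y\zeta\big]dt.$$
The proof of Lemma 1 applies equally to the cone $\mathcal C$. It follows that $v_{\mathbb F}\ge v_1$.

Finally, let $V_t=1+\int_0^t(T-s)^{-1/2}dB_s$, stopped at zero, and put $R_t=1/V_t^*$. Then $R_T$ is uniform, and we set $S=q(1-R_T)$. Given $\mathcal F_t$, the variable $R_T$ equals $R_t$ with probability $1-V_tR_t$ and is otherwise uniform on $(0,R_t)$. For $\zeta\in\mathcal C$ and $X=\zeta(R_T)$, this gives
$$X_t\le\bar\zeta(R_t)\le\bar\zeta(R_T)\le X/\alpha.$$
All such payoffs are admissible, so this market has frontier $v_1$. □

## 6. Implementation and a numerical example

The guaranteed frontier can be computed without a model for price dynamics.

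1. For each $y$, iterate (8) from $Y\equiv y$. Reduce $\varepsilon$ if the limit is not exact.
2. Evaluate $J_*(y)$ by (10). It is zero if no $\varepsilon$ gives an exact limit.
3. Maximize over $y$ in (16).

We illustrate the results with $x=1$, $\alpha=1/2$ and three states.

| State | 1 | 2 | 3 |
|---|---|---|---|
| Price of the primitive security | 5/36 | 27/36 | 4/36 |
| Probability | 1/24 | 15/24 | 8/24 |
| $S$ | 3/10 | 5/6 | 3 |

Let $1\le y<22/15$. We look for a solution with $\xi(3)=3b$ and with $\xi=0$ in the other two states. Then $u(m)=b^2/m^2-1/9$ on $(0,3b]$. Hence $q(u(m))$ is $5/6$ on $(b,2b]$ and $3/10$ for $m>2b$. Equation (9) becomes
$$(Y/m)'=-q(u(m))\,(1-m/2)/m^2.$$
The conditions $Y(b)=y$ and $Y(3b)=3(1-3b)$ give
$$b=\frac{22/15-y}{K},\qquad K=3+\tfrac5{12}\ln2+\tfrac3{20}\ln\tfrac32\approx3.3496.$$
We have $3b<1$, $\gamma>y$ on $(0,b]$ and $\gamma<y$ above $b$. So this is an exact solution.

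Direct integration gives $E\hat X=b$, $E_P\hat X=22b/15$ and $E_P\hat X^2=Kb^2$. Therefore
$$J_*(y)=\frac{(22/15-y)^2}{2K}\quad\text{for }1\le y<\tfrac{22}{15},\qquad y_*=\frac{22}{15}.$$

Without the constraint, the efficient payoffs are $(1-29t/15,\ 1+t/5,\ 1+16t/15)$ for $t\ge0$. They have mean $1+2t/5$ and Sharpe ratio $\sqrt{2/5}$. A constrained frontier follows this straight line exactly as long as the payoff is admissible. The three tests are $X\ge1/2$, membership of $\mathcal C$, and Corollary 1.

For $v_0$, the largest mean is attained by the payoff $(1/2,1/2,5)$. For $v_1$, it follows from the sharp bound $\int_0^t\zeta\,ds\le t^\alpha$, valid for $\zeta\in\mathcal C$ with unit integral. The results are as follows.

| Frontier | Mean at which it leaves the straight line | Supremum of means with finite variance |
|---|---|---|
| One period, $v_0$ | $32/29\approx1.103$ | $2$ |
| Best continuous market, $v_1$ | $2129/1943\approx1.096$ | $(46+4\sqrt{31})/45\approx1.517$ |
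| Guaranteed, $\bar v$ | $40/37\approx1.081$ | $22/15\approx1.467$ |

Now merge states 1 and 2, so that $S$ takes the values $3/4$ and $3$. The Sharpe ratio falls from $\sqrt{2/5}$ to $\sqrt{2/9}$. The same calculation, with $q(u(m))=3/4$ for $m>b$, gives $y_*=3/2$.

A target such as $\mu=1.48$ can thus be met in every market with the merged state prices. With the original prices, no finite variance can be guaranteed for it. Greater dispersion of state prices, which improves the unconstrained frontier, can worsen the guaranteed one.

## 7. Conclusion

State prices do not determine the efficient frontier under a running drawdown constraint, but they determine sharp bounds for it. The one-period frontier of [3] is the best case. The worst case is given by (8), (10) and (16), and it is attained by a Brownian market at every target mean strictly between $x$ and $y_*x$. This market may depend on the target. The results concern complete markets and a proportional constraint on discounted wealth. Incomplete markets are not treated here.
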